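# One Posterior Sample Can Be Differentially Private and Fully Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A single draw from a generalised Bayesian posterior with a bounded loss satisfies pure differential privacy. For the losses analysed so far, including the β-divergence loss, the draw carries noise of the same order as the statistical error. We ask whether any loss avoids this cost. For every regular parametric model without atoms, every prior with a continuous positive density and every $\epsilon>0$, we construct a loss with values in $[0,\epsilon/2]$ for which one posterior sample asymptotically attains the Cramér–Rao bound. The loss does not depend on the sample size $n$. Under misspecification, one sample can reproduce the minimum β-divergence estimate to within $n^{-1+o(1)}$. Both results rest on an exact identity: with a normalised stable prior and a lattice-valued loss, the prior weight of the sampled atom reveals a noisy sum of the records modulo one. The absence of atoms matters. No private posterior is efficient for Bernoulli data, but one is when an irrelevant uniform number is attached to each record.

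## 1 Introduction

An analyst who publishes an estimate computed from confidential records must randomise it, and would like to lose as little precision as possible. Let $D=(D_1,\dots,D_n)$ be records in a Borel subset $\mathcal X$ of a Euclidean space, and let $\Theta\subseteq\mathbb R^p$ be an open parameter set.

**Definition 1** (Differential privacy, [1]). A randomised estimator $\tilde\theta$ is $(\epsilon,\delta)$-differentially private (DP) if $P(\tilde\theta(D)\in A)\le e^\epsilon P(\tilde\theta(D')\in A)+\delta$ whenever $A$ is measurable and $D'$ is obtained from $D$ by replacing one record.

One-posterior sampling (OPS) [2, 3] releases a single draw $\tilde\theta$ from a posterior. Given a prior $\Pi$ and a loss $\ell$, the generalised posterior of Bissiri et al. [4] is

$$\Pi^\ell(d\theta\mid D)\propto\exp\Big\{-\sum_{i=1}^n\ell(D_i,\theta)\Big\}\,\Pi(d\theta).\tag{1}$$

If $0\le\ell\le\epsilon/2$, replacing a record changes the integrand and the normalising constant by a factor of at most $e^{\epsilon/2}$ each. The draw is then $(\epsilon,0)$-DP. All privacy guarantees in this paper follow from this observation and hold for all data sets.

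Jewson, Ghalebikesabi and Holmes [5] treated the loss as something to be chosen for privacy. They replaced the log-likelihood by the β-divergence (βD) loss, which has bounded sensitivity for bounded densities and still identifies the true parameter. Under Bernstein–von Mises conditions they showed that

$$\sqrt n(\tilde\theta-\theta_*)\Rightarrow\mathcal N\big(0,\;H^{-1}KH^{-1}+H^{-1}\big).\tag{2}$$

Here $\theta_*$ minimises the expected loss, $H$ is its Hessian there, and $K$ is the covariance of the loss gradient. The first term is the variance of the non-private loss minimiser. The second is the cost of sampling, and it appears for every loss that meets those conditions.

Once the loss is free, it is natural to ask: *is there any bounded loss for which sampling costs nothing?* A negative answer looks likely. The records enter (1) additively, with bounded weight, and this usually limits the posterior to a resolution of $n^{-1/2}$. For continuous data, we show that the answer is yes.

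**Contributions.**

- We show that one posterior sample can release sums over $n$ distinguishable records with error $n^{o(1)}$. This matches the Laplace mechanism up to a subpolynomial factor (Theorem 1).
- For every regular model without atoms, we construct one bounded loss that makes OPS asymptotically efficient at every parameter value. Neither the data nor the parameters need be bounded (Theorem 2).
- We remove the term $H^{-1}$ from (2) while keeping the βD target, without assuming that the model is correct (Theorem 3).
- We show that the condition on atoms cannot be dropped (Proposition 1).

These are existence results. The losses are discontinuous and the constants are very large.

## 2 Background and related work

**The efficiency of one-posterior sampling.** Wang et al. [3] showed that a tempered posterior with log-likelihood bounded by $B$ inflates the optimal variance by $1+4B/\epsilon$. Foulds et al. [6] took this inefficiency as a reason to perturb sufficient statistics instead. Awan et al. [7] proved that the exponential mechanism [8] adds noise of order $n^{-1/2}$ for smooth, strongly convex objectives, and asked which properties of an objective make the noise negligible. Later work has refined the privacy analysis of ordinary or contaminated posteriors [9, 10], whose draws retain the usual posterior spread.

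**Efficient private estimators.** Efficiency under pure DP is known through other mechanisms, including subsample-and-aggregate [11] and the K-norm gradient mechanism [12]. Any pure DP mechanism is an exponential mechanism for some score, but that score need not be a sum over records. If $\delta>0$ is allowed, strong convexity and Lipschitz loss differences let the weight on an additive loss grow with $n$ [13, 14]. For example, the squared loss on bounded data then gives the Gaussian mechanism. To our knowledge, negligible noise in regular models has not been obtained with both an additive score and $\delta=0$.

| Method | Of the form (1) | $\delta$ | Privacy noise |
|---|---|---|---|
| Tempered and βD posteriors [3, 5] | yes | $0$ | order $n^{-1/2}$ |
| Growing weight on a convex loss [13, 14] | yes | $>0$ | can be $o(n^{-1/2})$ |
| Laplace and K-norm gradient [1, 12] | no | $0$ | order $n^{-1}$ |
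| Theorem 3 | yes | $0$ | $n^{-1+o(1)}$ |

*Table 1: Noise added to the non-private estimate, under each method's own assumptions.*

**Stable priors.** We use Kingman's normalised stable weights [15] and their invariance under random reweighting, which is classical in spin glass theory [16]. Size-biased picks from these weights were studied by Perman, Pitman and Yor [17]. The closest construction in privacy is that of Liu et al. [18], who sample from reweighted stable weights in order to compress a given mechanism. Their output is the *mark* of the sampled atom. We read its *weight*, modulo a lattice. We then combine readings at dyadic frequencies, as in Kitaev's phase estimation [19], and finish with Le Cam's one-step estimator [20, Section 2.5].

## 3 Releasing sums through one-posterior sampling

A *tag* is a measurable map $\kappa:\mathcal X\to\mathbb Z$. A data set is *separated* by $\kappa$ if its records have different tags. A tag could be a stored row number or a finely rounded continuous feature.

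In this section the prior and loss are drawn at random, independently of the data. They may be published, because every realisation is private.

**A posterior that adds modulo one.** Fix $\tau\in(0,1]$, a tag $\kappa$ and a measurable $a:\mathcal X\to[0,1]$. Let $J_1>J_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\nu(du)=u^{-3/2}du/(2\sqrt\pi)$. Their sum is almost surely finite. With independent uniform variables $U_{j,c}$ on $(0,1)$, put

$$Y_j(x)=\mathbf 1\{U_{j,\kappa(x)}<q(x)\},\qquad q(x)=\frac{e^{\tau a(x)/2}-1}{e^{\tau/2}-1}.$$

Given these variables, draw $Z\in\mathbb N$ with

$$P(Z=j\mid J,U)\propto J_j\exp\Big\{\tau\sum_{i=1}^nY_j(D_i)\Big\}.\tag{3}$$

This is (1) with prior proportional to $J_j$ and loss $\tau(1-Y_j(x))$.

**Lemma 1** (Modular sum identity). *Let $D$ be separated by $\kappa$. Under the joint law of $(J,U,Z)$:*

1. *We have*
$$\tau^{-1}\log J_Z\equiv\sum_{i=1}^na(D_i)+\xi\pmod 1,$$
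*where the law of $\xi$ depends only on $\tau$, and $\gamma:=\mathbb Ee^{2\pi\mathrm i\xi}$ satisfies $|\gamma|\ge e^{-3\pi^2/\tau}$.*
2. *For every $i$, $P(Y_Z(D_i)=1)\le2a(D_i)$.*

The reason is that updating rescales the law of the whole collection of weights by $\exp\{\tau\sum_ia(D_i)\}$, while each individual log-weight moves by a multiple of $\tau$. Modulo $\tau$, an atom's prior log-weight therefore equals its unnormalised posterior log-weight.

The signal $\gamma$ is weak, but it does not decay with $n$. Part 2 makes repetition cheap: when $a$ is small, a record is rarely active in the sampled atom, so many copies of (3) can share one privacy budget.

**Theorem 1** (Sums from one posterior sample). *Fix $0<\epsilon\le1$, $0<\eta<1$, an integer $N\ge2$ and a tag $\kappa$. Let $h_1,\dots,h_d\ge0$ be measurable functions with $\sum_lh_l\le1$. There are a countable set $\mathcal Z$ and a random prior on it, a random loss $\mathcal X\times\mathcal Z\to[0,\epsilon/2]$ and a random read-out $\tilde S:\mathcal Z\to\mathbb Z^d$, drawn jointly and independently of the data, with the following property. For every separated data set of size $n\le N$, one posterior sample $Z$ satisfies*

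$$\max_l\Big|\tilde S_l(Z)-\sum_{i=1}^nh_l(D_i)\Big|\le18\log\Big(\frac{8dN}\eta\Big)\exp\Bigg\{22\sqrt{\frac{\log(2N/\eta)}\epsilon}+\frac{119}\epsilon\Bigg\}\tag{4}$$

*with probability at least $1-\eta$ over the construction and the sample.*

For fixed $\epsilon$, with $d$ and $1/\eta$ polynomial in $N$, the bound is $N^{o(1)}$. It covers whole histograms as well as single counts.

## 4 Efficient one-posterior sampling

**One loss for all sample sizes.** Theorem 1 chooses its own parameter space and prior, and it needs a bound on $n$. We now remove these dependencies. Write $Qh=\int h\,dQ$ and let $\mathbb P_n$ be the empirical measure. Put $N_k=2^{3^k}$ and define $k_n$ by $N_{k_n-1}\le n<N_{k_n}$.

**Lemma 2** (Transfer to a given prior). *Let $\epsilon>0$, and let $\Pi$ have a continuous positive density on $\Theta$. For each $k\ge1$, fix a tag $\kappa_k$, a measurable $h^{(k)}:\mathcal X\to[0,1]^{d_k}$ and a map $T_k:\mathbb Q^{d_k}\to\mathbb R^p$, where $\log d_k=o(3^k)$.*

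*There are a random loss $\ell:\mathcal X\times\Theta\to[0,\epsilon/2]$ and numbers $1/n\le\rho_n=n^{-1+o(1)}$ with the following property. Set*

$$\mathcal T_n(D)=\big\{T_k(v):k\in\{k_n,k_n+1\},\ v\in\mathbb Q^{d_k},\ \|v-\mathbb P_nh^{(k)}\|_\infty\le\rho_n\big\}.$$

*For each compact $\mathcal K\subset\Theta$ and all sufficiently large $n$,*

$$\mathbb E_\ell\,\Pi^\ell\big(\operatorname{dist}_\infty(\theta,\mathcal T_n(D))>1/n\mid D\big)\le3n^{-k_n}\tag{5}$$

*for every $D$ of size $n$ that is separated by both $\kappa_{k_n}$ and $\kappa_{k_n+1}$ and has $\mathcal T_n(D)\subseteq\mathcal K$.*

Thus a fixed posterior can imitate estimators that depend stably on a moderate number of sample means.

**Correctly specified models.** Let $P_\theta$ have density $f(\cdot;\theta)$ with respect to a σ-finite measure $\mu$.

**Condition 1** (Regular model without atoms). The map $\theta\mapsto s_\theta=\sqrt{f(\cdot;\theta)}$ is injective and continuously Fréchet differentiable from $\Theta$ to $L^2(\mu)$, with derivative $\frac12u_\theta s_\theta$. The information $I_\theta=P_\theta u_\theta u_\theta^\top$ is nonsingular, and no $P_\theta$ has an atom.

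**Theorem 2** (Efficiency of one posterior sample). *Assume Condition 1. Let $\epsilon>0$, and let $\Pi$ have a continuous positive density on $\Theta$. There is a non-random measurable loss $\ell:\mathcal X\times\Theta\to[0,\epsilon/2]$, not depending on $n$, for which $\tilde\theta\sim\Pi^\ell(\cdot\mid D)$ is $(\epsilon,0)$-DP and the following holds. For every $\theta_0\in\Theta$ and i.i.d. records from $P_{\theta_0}$,*

$$\sqrt n(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI_{\theta_0}^{-1}u_{\theta_0}(D_i)+o_P(1)\ \Rightarrow\ \mathcal N(0,I_{\theta_0}^{-1}).\tag{6}$$

The expansion shows that $\tilde\theta$ is a regular estimator, so no superefficiency is involved. Its asymptotic variance is half that of a draw from the ordinary, non-private posterior.

**Example 1** (Gaussian location). For $\mathcal N(\theta,1)$ and $\epsilon=1$, the calibration in [5] gives $\beta\approx1.89$, and the variance in (2) is about $7.3$. Theorem 2 gives variance $1$ at every $\theta\in\mathbb R$ and every $\epsilon>0$.

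**Misspecified models.** Robustness is one reason to use the βD loss, so we would also like to keep its minimiser as the target. Let $\lambda(x,\theta)$ be a real measurable reference loss, and let $\hat\theta_n$ minimise $\mathbb P_n\lambda(\cdot,\theta)$ over $\overline\Theta$.

**Condition 2** (Analytic reference loss). The set $\Theta$ is bounded. The functions $\lambda(x,\cdot)$ extend holomorphically to a common complex neighbourhood of $\overline\Theta$, on which they have a common bound $M$.

**Condition 3** (Data distribution). The records are i.i.d. from a law $G$ under which their first coordinate has a bounded Lebesgue density. The function $G\lambda(\cdot,\theta)$ has a unique minimiser $\theta_*$ over $\overline\Theta$. This minimiser lies in $\Theta$, and the Hessian $H$ there is positive definite.

**Theorem 3** (Removing the sampling variance). *Assume Condition 2, and let $\epsilon$ and $\Pi$ be as in Theorem 2. There is a random loss $\ell:\mathcal X\times\Theta\to[0,\epsilon/2]$, not depending on $n$, with the following property. For every $G$ satisfying Condition 3, almost every realisation of $\ell$ gives*

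$$\|\tilde\theta-\hat\theta_n\|=O_P(n^{-1+c})\quad\text{for all }c>0.$$

*In particular, $\sqrt n(\tilde\theta-\theta_*)\Rightarrow\mathcal N(0,H^{-1}KH^{-1})$, where $K=\operatorname{Cov}_G\nabla\lambda(\cdot,\theta_*)$.*

**Example 2** (Classification and regression). Take bounded features and a bounded $\Theta$. These bounds serve only the accuracy statement.

- In logistic regression, $1+e^{\pm X^\top\theta}$ is bounded and has real part above one when $\operatorname{Im}\theta$ is small. Both the log-loss and the βD loss therefore satisfy Condition 2.
- In Gaussian linear regression with $\sigma$ bounded away from zero, the real part of $(y-X^\top\theta)^2/\sigma^2$ is bounded below on a small complex neighbourhood, uniformly in $y\in\mathbb R$. The βD loss again satisfies Condition 2.

Neither case requires the distribution of the features to be known.

**Discrete data.** For binary records, the expected barrier at $n^{-1/2}$ is real.

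**Proposition 1** (Atoms can prevent efficiency). *Let the records be i.i.d. Bernoulli$(\theta)$, with sample mean $\bar D$. For each $n$, take any prior and real-valued loss for which (1) is well defined and $(\epsilon,0)$-DP. Then*

$$\liminf_{n\to\infty}\int_0^1P_\theta\Big(|\tilde\theta-\bar D|\ge\frac1{3\sqrt{\epsilon n}}\Big)\,d\theta\ge\frac18 .$$

*Consequently, (6) cannot hold for every $\theta_0\in(0,1)$.*

Now attach an independent uniform number to each bit. The Fisher information is unchanged, but Condition 1 holds and Theorem 2 applies. An uninformative column therefore changes the best precision available to OPS.

## 5 Discussion

The variance inflation in (2) comes from the regularity of the losses usually considered. For continuous data, it is not forced by additive updating, boundedness and pure privacy together. In relation to the question of Awan et al. [7], negligible noise is possible even when the objective is the empirical risk of a fixed bounded loss.

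We do not propose these losses for practical use. The bound (4) contains the factor $e^{119/\epsilon}$, and we give no fast sampler. The posteriors are also too concentrated to describe uncertainty about $\theta$. We leave open whether the $N^{o(1)}$ error in Theorem 1 can be made constant, and whether its exponential dependence on $1/\epsilon$ is necessary.

## Appendix A Proofs

### A.1 Facts about Poisson processes

Attaching i.i.d. marks to a Poisson process gives a Poisson process with the product intensity. For a Poisson process $\Xi$ with diffuse σ-finite intensity $\Lambda$ and nonnegative measurable functions $g$ and $F$,

$$\mathbb Ee^{-\sum_{x\in\Xi}g(x)}=e^{-\int(1-e^{-g})\,d\Lambda},\qquad\mathbb E\sum_{x\in\Xi}F(x,\Xi\setminus\{x\})=\int\mathbb EF(x,\Xi)\,\Lambda(dx).$$

These are the Laplace and Mecke formulas [21, Chapters 3–5]. The second extends to absolutely integrable complex $F$.

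### A.2 Proof of Lemma 1

Put

$$S=\sum_ia(D_i),\qquad\mathbf Y_j=(Y_j(D_i))_{i\le n},\qquad V_j=e^{\tau\sum_iY_j(D_i)},\qquad W=\sum_jJ_jV_j.$$

The marks $\mathbf Y_j$ are i.i.d. and independent of $J$. Their coordinates are independent because the tags differ. Hence

$$A:=\mathbb EV_1^{1/2}=\prod_i\{1+q(D_i)(e^{\tau/2}-1)\}=e^{\tau S/2}.$$

Since $\int(1-e^{-ru})\,\nu(du)=\sqrt r$, the Laplace formula gives $\mathbb Ee^{-rW}=e^{-A\sqrt r}$.

Let $t\in\mathbb R$ and let $\varphi$ be a function on $\{0,1\}^n$. Write $1/W=\int_0^\infty e^{-rW}dr$ and apply the Mecke formula:

$$
\begin{aligned}
\mathbb E\big[(J_ZV_Z)^{\mathrm it}\varphi(\mathbf Y_Z)\big]
&=\int_0^\infty e^{-A\sqrt r}\,\mathbb E\Big[\varphi(\mathbf Y_1)\int(uV_1)^{1+\mathrm it}e^{-ruV_1}\nu(du)\Big]dr\\
&=\mathbb E\big[\varphi(\mathbf Y_1)V_1^{1/2}\big]\frac{\Gamma(\frac12+\mathrm it)}{2\sqrt\pi}\int_0^\infty r^{-1/2-\mathrm it}e^{-A\sqrt r}\,dr\\
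&=\frac{\mathbb E[\varphi(\mathbf Y_1)V_1^{1/2}]}{A}\;e^{\mathrm it\tau S}\;\frac{\Gamma(\frac12+\mathrm it)\,\Gamma(1-2\mathrm it)}{\sqrt\pi}.
\end{aligned}\tag{7}
$$

The case $t=0$, $\varphi=1$ shows absolute convergence and justifies the interchanges.

Define $\xi=\tau^{-1}\log(J_ZV_Z)-S$. The congruence in part 1 holds because $\tau^{-1}\log V_Z$ is an integer. By (7) with $\varphi=1$, the characteristic function of $\xi$ depends only on $\tau$.

Now take $t=2\pi/\tau$. The identities $|\Gamma(\frac12+\mathrm it)|^2=\pi/\cosh\pi t$ and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$ give

$$|\gamma|^2=\frac1{\cosh\pi t}\cdot\frac{2\pi t}{\sinh2\pi t}\ge e^{-3\pi t}=e^{-6\pi^2/\tau}.$$

For part 2, take $t=0$ and $\varphi(y)=y_i$ in (7):

$$P(Y_Z(D_i)=1)=\frac{q(D_i)e^{\tau/2}}{e^{\tau a(D_i)/2}}=\frac{1-e^{-\tau a(D_i)/2}}{1-e^{-\tau/2}}\le\frac{\tau a(D_i)/2}{\tau/4}=2a(D_i).\qquad\square$$

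### A.3 Proof of Theorem 1

**Construction.** Set

$$L=\log\frac{2N}\eta,\qquad R=\Big\lceil\sqrt{\frac{\epsilon L}{12\pi^2}}\Big\rceil,\qquad\tau=\frac\epsilon{2R},\qquad B=\lceil\log_2N\rceil,$$

$$m=\Big\lceil16e^{12\pi^2R/\epsilon}\log\frac{8dN}\eta\Big\rceil,\qquad\Delta=6me^{L/R}.$$

For each triple $c=(l,b,r)$ with $1\le l\le d$, $0\le b<B$ and $1\le r\le m$, take an independent copy $(J^c,Y^c)$ of the construction in Lemma 1, with $a_c=h_l/(2^b\Delta)$. Then $\sum_ca_c\le2m/\Delta$.

Let $\mathcal Z=\mathbb N^{dBm}$. Give $z=(z_c)$ prior mass proportional to $\prod_cJ^c_{z_c}$, and use the capped loss

$$\ell(x,z)=\tau\max\Big\{R-\sum_cY^c_{z_c}(x),\,0\Big\}\in[0,\epsilon/2].$$

For the read-out, define

$$\zeta_{l,b}(z)=\frac1{m\gamma}\sum_{r=1}^m\exp\Big\{\frac{2\pi\mathrm i}\tau\log J^{(l,b,r)}_{z_{(l,b,r)}}\Big\}.$$

Call $s\in[0,N]$ *compatible for $l$* if $|\zeta_{l,b}(z)-e^{2\pi\mathrm is/(2^b\Delta)}|\le1/2$ for every $b$. The compatible values form a closed set. Let $\tilde S_l(z)$ be the smallest one, rounded to a nearest integer, or zero if there is none.

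**The uncapped posterior.** Fix a separated $D$ and write $S_l=\sum_ih_l(D_i)$. Let $Q$ be the product of the distributions (3) over all copies. If $Z\sim Q$, the triples $(J^c,Y^c,Z_c)$ are independent.

By Lemma 1, $\mathbb E\zeta_{l,b}(Z)=e^{2\pi\mathrm iS_l/(2^b\Delta)}$. Hoeffding's inequality, applied to the real and imaginary parts of $\gamma\zeta_{l,b}$, gives

$$P\big(|\zeta_{l,b}(Z)-\mathbb E\zeta_{l,b}(Z)|>1/2\big)\le4e^{-m|\gamma|^2/16}\le\frac\eta{2dN}.$$

Since $B\le N$, every $S_l$ is compatible for its index $l$ with probability at least $1-\eta/2$.

For each $i$, the variable $\sum_cY^c_{Z_c}(D_i)$ is a sum of independent indicators. By part 2 of Lemma 1, its mean is at most $4m/\Delta\le e^{-L/R}$. A union bound over sets of $R$ copies shows that it reaches $R$ with probability at most $e^{-L}=\eta/(2N)$.

Let $\mathcal G$ be the set of $z$ for which every $S_l$ is compatible and $\sum_cY^c_{z_c}(D_i)\le R$ for all $i$. We have shown that $\mathbb EQ(\mathcal G)\ge1-\eta$.

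**The effect of the cap.** The actual posterior is proportional to $w(z)Q(z)$, where

$$w(z)=\exp\Big\{-\tau\sum_i\Big(\sum_cY^c_{z_c}(D_i)-R\Big)_+\Big\}.$$

We have $w\le1$ everywhere and $w=1$ on $\mathcal G$. The actual posterior therefore gives $\mathcal G$ mass at least $Q(\mathcal G)$.

**Accuracy on $\mathcal G$.** Let $s$ be compatible for $l$, and put $y=|s-S_l|/\Delta$. Since $S_l$ is also compatible, $|1-e^{2\pi\mathrm iy/2^b}|\le1$ for every $b<B$. Moreover, $y/2^{B-1}\le1/3$ because $\Delta\ge6$.

If $y>1/6$, then $y/2^b\in(1/6,1/3]$ for some $b<B$. For that $b$ we would have $|1-e^{2\pi\mathrm iy/2^b}|=2\sin(\pi y/2^b)>1$, a contradiction. Hence

$$|\tilde S_l-S_l|\le\frac\Delta6+\frac12\le18\log\Big(\frac{8dN}\eta\Big)\exp\Big\{\frac{12\pi^2R}\epsilon+\frac LR\Big\}.$$

The exponent is at most $2\sqrt{12\pi^2L/\epsilon}+12\pi^2/\epsilon$, which proves (4). $\square$

### A.4 Proof of Lemma 2

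We may assume $\epsilon\le1$. Put $\epsilon_k=2^{-k}\epsilon/4$ and $w_k=\exp(-N_k^{1/6})$. Note that $3^{k_n}\le3\log_2n$.

**Stages.** For each $k$, apply Theorem 1 independently, with budget $2\epsilon_k$, size bound $N_k$, failure probability $N_k^{-k}$, tag $\kappa_k$ and functions $(1,h^{(k)})/(d_k+1)$. This gives a prior $\Pi_k$ on $\mathcal Z_k$, a loss $\ell_k$ with values in $[0,\epsilon_k]$, and a read-out $(\tilde S_0,\dots,\tilde S_{d_k})$. The right side $\mathcal E_k$ of (4) satisfies

$$\log\mathcal E_k=O\big(\sqrt{k6^k}+\log(d_k+1)\big)=o(3^k).$$

Let $v_k(z)=(\tilde S_1,\dots,\tilde S_{d_k})/\tilde S_0$, with $v_k(z)=0$ if $\tilde S_0=0$. Define

$$\rho_n=\frac4n\max_{k\in\{k_n,k_n+1\}}(d_k+1)\mathcal E_k=n^{-1+o(1)}.$$

For large $n$ and $k\in\{k_n,k_n+1\}$, the event (4) implies $\tilde S_0\ge n/(2d_k+2)$, and hence

$$\|v_k(z)-\mathbb P_nh^{(k)}\|_\infty\le2\mathcal E_k/\tilde S_0\le\rho_n.\tag{8}$$

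**Placing the stages in $\Theta$.** Let $E_k'$ be the set of $\theta\in\mathbb R^p$ for which $N_k\theta_1$ has fractional part below $4^{-k}$. The sets $E_k=E_k'\setminus\bigcup_{j>k}E_j'$ are disjoint.

Let $C$ be a half-open cube of the grid $N_k^{-1}\mathbb Z^p$. For $j>k$, the ratio $N_j/N_k$ is a multiple of $4^k$, so $E_j'$ occupies exactly a fraction $4^{-j}$ of $C\cap E_k'$. Thus $C\cap E_k$ has volume at least $4^{-k}N_k^{-p}/2$.

Call $C$ *admissible* if $C\subset\Theta$ and $\Pi(C\cap E_k)\ge w_k$. The prior density is bounded below near any compact $\mathcal K\subset\Theta$. Hence, for large $k$, all cubes meeting $\mathcal K$ are admissible. Discard finitely many initial stages so that each remaining stage has an admissible cube.

Assign each $z\in\mathcal Z_k$ to the cube containing $T_k(v_k(z))$ if that cube is admissible, and to a fixed admissible cube otherwise. Call the assigned cube $C_{k,z}$. Choose disjoint sets

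$$A_{k,z}\subseteq C_{k,z}\cap E_k\qquad\text{with}\qquad\Pi(A_{k,z})=w_k\Pi_k(z).$$

To do this, cut consecutive slices along the first coordinate, following a fixed enumeration of $\mathcal Z_k$. Admissibility provides enough mass, and the slices depend measurably on the random construction. Define

$$\ell(x,\theta)=\begin{cases}2\epsilon_k+\ell_k(x,z),&\theta\in A_{k,z},\\ \epsilon/2,&\theta\text{ in none of these sets}.\end{cases}$$

This loss takes values in $[0,\epsilon/2]$.

**Only two stages matter.** Let $k=k_n$. We compare unnormalised posterior masses, for any data set and any realisation.

- Stage $k$ has mass at least $w_ke^{-3n\epsilon_k}\ge e^{-\sqrt n-3n\epsilon_k}$, since $N_k^{1/6}=N_{k-1}^{1/2}$.
- On earlier stages and on the unused part of $\Theta$, the loss is at least $4\epsilon_k$. Their total mass is at most $e^{-4n\epsilon_k}$.
- Stages $j\ge k+2$ have total mass at most $2w_{k+2}\le2e^{-n^{3/2}}$, since $N_{k+2}=N_k^9$.

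The posterior probability outside stages $k_n$ and $k_n+1$ is therefore at most

$$e^{\sqrt n-n\epsilon_{k_n}}+2e^{\sqrt n+n-n^{3/2}}.$$

This is at most $n^{-k_n}$ for large $n$, because $1/\epsilon_{k_n}=O(\log n)$ and $k_n=O(\log\log n)$.

**Conclusion.** Conditional on $\theta$ lying in stage $k$, its index $z$ has exactly the posterior distribution given by $(\Pi_k,\ell_k)$. For each of the two relevant stages, the indices violating (8) therefore have expected posterior mass at most $N_k^{-k}\le n^{-k_n}$.

For every other index, $T_k(v_k(z))\in\mathcal T_n(D)\subseteq\mathcal K$. The cube containing this point is admissible for large $n$, so every $\theta\in A_{k,z}$ is within $1/N_k<1/n$ of it in each coordinate. Adding the three failure probabilities gives (5). $\square$

### A.5 Proof of Theorem 2

Write $\psi_\theta=I_\theta^{-1}u_\theta$. We first choose the inputs to Lemma 2, and then fix a realisation of its loss.

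**The maps $T_k$.** Let $B_1,B_2,\dots$ enumerate a countable algebra generating the Borel sets of $\mathcal X$. Put

$$h^{(k)}=(\mathbf 1_{B_l})_{l\le k},\qquad F_k(\theta)=P_\theta h^{(k)},\qquad\|v\|_*=\max_l2^{-l}|v_l|.$$

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be nonempty compact subsets of $\Theta$ whose interiors cover $\Theta$. For each $\theta$, choose vectors $c_{k,l}(\theta)\in\mathbb R^p$ of norm at most $k$ so that

$$\psi_{k,\theta}=\sum_{l\le k}c_{k,l}(\theta)\mathbf 1_{B_l}$$

is as close as possible to $\psi_\theta$ in $L^2(P_\theta)$.

Given $v$, take the least $r$ with $\min_{\theta\in\mathcal K_r}\|v-F_k(\theta)\|_*\le1/k$, and let $\bar\theta$ attain this minimum. Round $\bar\theta$ down to $\theta'\in2^{-k}\mathbb Z^p$ and set

$$T_k(v)=\bar\theta+\sum_{l\le k}c_{k,l}(\theta')\{v_l-P_{\bar\theta}(B_l)\}.$$

If there is no such $r$, or if $\theta'\notin\Theta$, set $T_k(v)=0$. We claim that, under each $P_{\theta_0}$,

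$$\sup_{T\in\mathcal T_n(D)}\|T-\theta_0-\mathbb P_n\psi_{\theta_0}\|=o_P(n^{-1/2}).\tag{9}$$

The bounds in the next two steps are uniform over the pairs $(k,v)$ defining $\mathcal T_n(D)$.

**The preliminary estimate.** For each compact $\mathcal K\subset\Theta$ there is an integer $j$ such that

$$\|F_k(\theta)-F_k(\theta_0)\|_*\ge\|\theta-\theta_0\|/j\qquad(\theta\in\mathcal K,\ k\ge j).\tag{10}$$

Suppose not. The left side is nondecreasing in $k$, so for every $j$ some $\theta_j\in\mathcal K$ violates (10) at $k=j$. Any limit point of $(\theta_j)$ gives every $B_l$ the same probability as $\theta_0$ does. By injectivity, $\theta_j\to\theta_0$. Along a subsequence, $(\theta_j-\theta_0)/\|\theta_j-\theta_0\|$ tends to a unit vector $e$. Differentiability then gives $\int_{B_l}e^\top u_{\theta_0}\,dP_{\theta_0}=0$ for all $l$. Hence $e^\top u_{\theta_0}=0$ almost surely, contradicting the nonsingularity of $I_{\theta_0}$.

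Next,

$$\|v-F_k(\theta_0)\|_*\le\rho_n+\sum_{l\ge1}2^{-l}|\mathbb P_n(B_l)-P_{\theta_0}(B_l)|=O_P(n^{-1/2}).$$

Let $r_0$ be the least index with $\theta_0\in\mathcal K_{r_0}$. If $r_0>1$, then $\mathcal K_{r_0-1}$ is at positive distance from $\theta_0$, and (10) rules out $r<r_0$ with probability tending to one. Since $1/k\gg n^{-1/2}$, we have $r=r_0$ with probability tending to one. On that event,

$$\|F_k(\bar\theta)-F_k(\theta_0)\|_*\le2\|v-F_k(\theta_0)\|_*,$$

so (10) gives $\bar\theta-\theta_0=O_P(n^{-1/2})$.

We also have $2^{-k}\gg n^{-1/2}$. With probability tending to one, $\theta'$ is therefore among the at most $5^p$ deterministic grid points within sup-distance $2^{1-k}$ of $\theta_0$.

**The correction.** Let $\theta_k$ be any sequence of such grid points. Functions of the form $\phi=\sum_{l\le j}c_l\mathbf 1_{B_l}$ are dense in $L^2(P_{\theta_0})$, and $\theta\mapsto\psi_\theta s_\theta$ is continuous into $L^2(\mu)$. For each fixed $\phi$, the choice of $\psi_{k,\theta}$ gives

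$$\limsup_k\|(\psi_{k,\theta_k}-\psi_{\theta_k})s_{\theta_k}\|_{L^2(\mu)}\le\|(\phi-\psi_{\theta_0})s_{\theta_0}\|_{L^2(\mu)}.$$

The left side is therefore zero. In addition, $\|\psi_{k,\theta_k}(s_{\theta_k}-s_{\theta_0})\|_{L^2(\mu)}=O(k^22^{-k})$. It follows that $\psi_{k,\theta_k}\to\psi_{\theta_0}$ in $L^2(P_{\theta_0})$.

Write $\psi=\psi_{k,\theta'}$. Then

$$T_k(v)-\theta_0=(\bar\theta-\theta_0)-(P_{\bar\theta}-P_{\theta_0})\psi+(\mathbb P_n-P_{\theta_0})\psi+O(k^2\rho_n).$$

Since $P_{\theta_0}\psi_{\theta_0}=0$, Chebyshev's inequality at each of the boundedly many grid points gives

$$(\mathbb P_n-P_{\theta_0})\psi=\mathbb P_n\psi_{\theta_0}+o_P(n^{-1/2}).$$

For the remaining term,

$$(P_{\bar\theta}-P_{\theta_0})\psi=2\int\psi s_{\theta_0}(s_{\bar\theta}-s_{\theta_0})\,d\mu+\int\psi\,(s_{\bar\theta}-s_{\theta_0})^2\,d\mu.$$

The second term on the right is $O_P(k^2/n)$. The first is $\bar\theta-\theta_0+o_P(n^{-1/2})$, by differentiability and because $P_{\theta_0}\psi_{\theta_0}u_{\theta_0}^\top$ is the identity matrix. This proves (9).

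**Tags and a non-random loss.** Let $\Theta_k=\Theta\cap[-k,k]^p\cap N_k^{-1}\mathbb Z^p$. These finite sets are nested, and $|\Theta_{k_n}|=n^{O(1)}$ because $N_{k_n}\le n^3$.

Under a law without atoms, two independent records share a dyadic cube with probability tending to zero as the cubes shrink. We can therefore choose $\kappa_k$ so that, for every $\theta\in\Theta_k$, a sample of size $N_k$ from $P_\theta$ is separated with probability at least $1-1/k$.

Apply Lemma 2. Let $e_{n,r}(\ell,D)$ be the posterior probability in (5) when $D$ satisfies the lemma's hypotheses for $\mathcal K_r$, and zero otherwise. Since $k_n\to\infty$, for every $r$,

$$\mathbb E_\ell\sum_{n\ge2}\ \sum_{\theta\in\Theta_{k_n}}\mathbb E_{D\sim P_\theta^n}\,e_{n,r}(\ell,D)<\infty.$$

Fix a realisation $\ell$ for which the double sum is finite for all $r$.

Now let $\theta_0\in\Theta$ be arbitrary. For large $n$ there is $t_n\in\Theta_{k_n}$ with $\|t_n-\theta_0\|=O(1/n)$. The Hellinger bound for product measures gives

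$$\operatorname{TV}(P_{t_n}^n,P_{\theta_0}^n)\le\sqrt n\,\|s_{t_n}-s_{\theta_0}\|_{L^2(\mu)}\to0.$$

Hence, under $P_{\theta_0}$, both tags separate $D$ with probability tending to one, and $\mathbb Ee_{n,r}\to0$ for each $r$.

Choose $r$ with $\theta_0$ in the interior of $\mathcal K_r$. By (9), $\mathcal T_n(D)\subseteq\mathcal K_r$ with probability tending to one. Thus $\operatorname{dist}_\infty(\tilde\theta,\mathcal T_n(D))\le1/n$ with probability tending to one. Together with (9) and the central limit theorem, this gives (6). $\square$

### A.6 Proof of Theorem 3

**Reduction to sample means.** Choose $r>0$ so that every closed polydisc of radius $4r$ centred in $\overline\Theta$ lies in the neighbourhood of Condition 2. Choose finitely many centres $t\in\Theta$ whose open polydiscs of radius $r$ cover $\overline\Theta$. At each centre, expand

$$\lambda(x,\theta)=\sum_{\alpha\in\mathbb N_0^p}a_{t,\alpha}(x)\Big(\frac{\theta-t}{4r}\Big)^\alpha.$$

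The coefficients are real and measurable, and $|a_{t,\alpha}|\le M$ by Cauchy's inequalities. Let $h^{(k)}$ list the functions $(1+a_{t,\alpha}/M)/2$ with $\max_j\alpha_j<3^k$. Then $d_k=O(3^{kp})$.

On the polydiscs of radius $2r$, the omitted terms sum to $O(2^{-3^k})=O(1/N_k)$, uniformly in $x$. Cauchy's inequalities now give, for any probability measures $Q$ and $Q'$,

$$\|Q\lambda-Q'\lambda\|_{C^2(\overline\Theta)}\le C\big(\|Qh^{(k)}-Q'h^{(k)}\|_\infty+1/N_k\big),\tag{11}$$

where $C$ does not depend on $k$, $Q$ or $Q'$.

Given $v$, choose a probability measure $Q_v$ for which $\|Q_vh^{(k)}-v\|_\infty$ is within $1/N_k$ of its infimum. Let $T_k(v)$ minimise $Q_v\lambda$ over $\overline\Theta$. For every pair $(k,v)$ defining $\mathcal T_n(D)$, comparison with $\mathbb P_n$ gives

$$\|Q_vh^{(k)}-\mathbb P_nh^{(k)}\|_\infty\le2\rho_n+1/N_k.$$

By (11), $\|Q_v\lambda-\mathbb P_n\lambda\|_{C^2}\le4C\rho_n$.

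**Comparison of minimisers.** Applying (11) for each fixed $k$, together with the law of large numbers, shows that $\mathbb P_n\lambda\to G\lambda$ in $C^2(\overline\Theta)$ in probability. Take a closed ball $\mathcal K\subset\Theta$ around $\theta_*$ and a number $\omega>0$ such that the Hessian of $G\lambda$ has eigenvalues at least $2\omega$ on $\mathcal K$.

With probability tending to one, $\mathbb P_n\lambda$ is $\omega$-strongly convex on $\mathcal K$, and $\hat\theta_n$ and all points of $\mathcal T_n(D)$ lie in the interior of $\mathcal K$. For $T=T_k(v)\in\mathcal T_n(D)$ we then have $\nabla Q_v\lambda(T)=0$, so

$$\omega\|T-\hat\theta_n\|\le\|\nabla\mathbb P_n\lambda(T)\|=\|\nabla(\mathbb P_n\lambda-Q_v\lambda)(T)\|=O(\rho_n).$$

**Conclusion.** Use the tags $\kappa_k(x)=\lfloor N_k^3x_1\rfloor$. By Condition 3, the two relevant tags separate $D$ with probability $1-O(1/n)$.

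Define $e_n(\ell,D)$ as in Section A.5, with the ball $\mathcal K$ in place of $\mathcal K_r$. By (5), $\sum_n\mathbb E_{D\sim G^n}e_n(\ell,D)$ has finite expectation, so it is finite for almost every $\ell$. For each such loss, $\|\tilde\theta-\hat\theta_n\|=O_P(\rho_n)$.

Finally, a Taylor expansion of $\nabla\mathbb P_n\lambda(\hat\theta_n)=0$ gives

$$\sqrt n(\hat\theta_n-\theta_*)=-H^{-1}\sqrt n\,\mathbb P_n\nabla\lambda(\cdot,\theta_*)+o_P(1).$$

The central limit theorem completes the proof. $\square$

### A.7 Proof of Proposition 1

Let $\Pi_s$ be the posterior when $s$ of the $n$ records equal one. Then $d\Pi_s\propto e^{sg}\,d\Pi_0$, where $g=\ell(0,\cdot)-\ell(1,\cdot)$. Privacy gives $e^{-\epsilon}\le d\Pi_1/d\Pi_0\le e^\epsilon$, so $g$ lies almost surely in an interval of length $2\epsilon$.

Put $r=\lfloor\sqrt{n/\epsilon}\rfloor$ and $m_s=\Pi_sg$. The Kullback–Leibler divergences between $\Pi_s$ and $\Pi_{s+r}$ in the two directions sum to $r(m_{s+r}-m_s)$. Pinsker's inequality and telescoping give

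$$\sum_{s=0}^{n-r}\operatorname{TV}(\Pi_s,\Pi_{s+r})^2\le\frac r4\sum_{s=0}^{n-r}(m_{s+r}-m_s)\le\frac{\epsilon r^2}2\le\frac n2.$$

Let $e_s=\Pi_s(|n\tilde\theta-s|\ge r/2)$. The events $\{|n\tilde\theta-s|<r/2\}$ and $\{|n\tilde\theta-s-r|<r/2\}$ are disjoint, so $\operatorname{TV}(\Pi_s,\Pi_{s+r})\ge1-e_s-e_{s+r}$. Using $x^2\ge2x-1$, we obtain

$$n-r+1-4\sum_{s=0}^ne_s\le\frac n2.$$

The average of the $e_s$ is therefore at least $1/8-o(1)$. If $\theta$ is uniform on $(0,1)$, the number of ones is uniform on $\{0,\dots,n\}$. Since $r/(2n)\ge1/(3\sqrt{\epsilon n})$ for large $n$, the stated bound follows.

In this model, (6) says that $\sqrt n(\tilde\theta-\bar D)\to0$ in probability. If that held for every $\theta_0$, dominated convergence would contradict the bound. $\square$
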